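# Network Scale-Up Estimation for Rare Assortative Populations with Unknown Transmission Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network scale-up estimators are biased by barrier effects, unequal degrees and transmission error. Correcting the last has required outside information, usually a second survey of the hidden population. We show that the original survey suffices for a rare assortative population whose members are sampled like everyone else. We work in one network with arbitrary latent types, conditionally independent ties and reports, small link probabilities and growing probe counts. If members keep a nonvanishing share of their ties inside the group, and differences in degree, exposure and reporting are bounded, then higher-order versions of the average-of-ratios estimator recover the prevalence $r$ in sufficiently large samples. They use no reporting rates, degree ratios or probe group sizes. When members' expected response ratios lie within a fixed factor of one another and nonmembers' ratios are $O(r)$ times as large, we determine exactly when consistency is possible. With $n$ respondents, the accuracy of a truthful direct survey becomes attainable when members report on the order of $\log(nr)$ hidden contacts. Below that order we find the minimax error exponent, including its constant.

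## 1 Introduction

The network scale-up method (NSUM) estimates the size of a hard-to-reach population from an ordinary survey. Respondents say how many people they know in that population and in several probe groups, and are never asked about their own status (Bernard et al. 1991; Killworth et al. 1998). Such answers are called aggregated relational data (ARD).

Three departures from the basic model bias the method. People differ in their exposure to the hidden population (**barrier effects**). Its members may have unusually small or large networks (the **degree ratio**). Respondents may also not know, or not say, that a contact belongs to it (**transmission error**).

Kunke, Laga, Niu and McCormick (2023) ask which simple estimator best withstands barrier effects. They single out rare, assortative groups as the practical case, and find that averaging respondents' individual ratios often beats the customary ratio of averages there. They leave open whether the remaining bias can be corrected and what happens under reporting error. The second question appears much harder, since halving the reporting rate looks like halving the population. Maltiel et al. (2015) regard transmission error as the highest priority for improving NSUM, and find that the posterior for the reporting rate essentially repeats its prior.

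We show that in the rare, assortative case all three biases can be removed together. Ties are mutual, so a rare group can account for only a small share of an average outsider's contacts. Under assortativity it accounts for a substantial share of its own members' contacts. The distribution of respondents' expected ratios therefore has a part near zero and a part of mass $r$ away from zero. Bounded distortions move the second part without changing its mass. The difficulty is to estimate this mass when members report so few contacts that they cannot be recognized individually.

Our results hold in the model of Section 3, where the $n$ respondents are a random sample of the whole population, link probabilities are at most $1/n$, and ties and reports are independent given latent types.

1. With growing probe counts and a sufficiently large sample, the prevalence of a rare assortative group is consistently estimable under bounded but otherwise unknown barrier effects and reporting errors (Proposition 1 and Theorem 1). Under further conditions, so are the degree ratio and transmission rate on ties to the probe groups (Corollary 1).
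2. Under uniform bounds on the expected ratios, we find the exact condition for consistency, the sharp error exponent when reports are few, and the order of the threshold for matching a direct survey (Theorem 2).
3. In a sufficiently assortative two-group block model, a closed-form estimator based on the skewness of the ratios has the optimal order of error (Theorem 3).

Section 2 defines the estimators and reviews earlier work. Section 3 gives the model, Section 4 the general results and Section 5 the two-group example. Section 6 discusses limitations. Longer proofs are in the appendices.

## 2 NSUM estimators

Let $H$ be the hidden group, $L$ its complement and $K$ the union of the probe groups, in a population of size $N$. Respondent $i$ reports $Y_i$ contacts in $H$ and $T_i$ contacts in $K$. In the terminology of Kunke et al. (2023), the two leading estimators are
$$
\hat r_{\rm RR}=\frac{N_K}{N}\frac{\sum_iY_i}{\sum_iT_i},\qquad 
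\hat r_{\rm RA}=\frac{N_K}{N}\frac1n\sum_i\frac{Y_i}{T_i}.
$$
Both are linear in the $Y_i$, so an unknown reporting rate multiplies the quantity they estimate.

The generalized scale-up estimator of Feehan and Salganik (2016) and the game of contacts of Salganik et al. (2011) address this with a sample from $H$. Laga et al. (2023) correct the degree ratio from the original ARD, assuming perfect reports and a regression relation shared by known and hidden groups. Díaz-Aranda et al. (2024) bound the error of the simple estimators for truthful reports in random networks, and show that no method is accurate in all networks. Zheng, Salganik and Gelman (2006) use overdispersion in ARD to describe social structure. Breza et al. (2023) and Davison and Ward (2026a, b) recover block memberships from ARD, with exact recovery at logarithmic or larger degrees. Our general results assume no block structure and allow bounded hidden counts.

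We extend the RA estimator to a sequence of statistics. For $j\ge1$, put
$$
U_j(Y,T)=\frac{Y(Y-1)\cdots(Y-j+1)}{(T+1)(T+2)\cdots(T+j)},\qquad 
\hat A_j=\frac1n\sum_{i=1}^nU_j(Y_i,T_i).
$$
Apart from the factor $N_K/N$, $\hat A_1$ is the RA estimator with one added to each denominator. All the $\hat A_j$ are defined when an estimated degree is zero.

Let $\hat s=\hat A_3/\hat A_2$. For integers $2\le j_0\le\ell$ and $B\ge1$, the **polynomial estimator** is
$$
\hat r_{\rm P}=\max_{\sum_j|c_j|\le B^\ell}\left\{2\sum_{j=j_0}^{\ell}c_j\frac{\hat A_j}{\hat s^{\,j}}-\sum_{j,j'=j_0}^{\ell}c_jc_{j'}\frac{\hat A_{j+j'}}{\hat s^{\,j+j'}}\right\}.\tag{1}
$$
For a constant $\Lambda>1$, the **counting estimator** is
$$
\hat r_{\rm C}=\frac1n\#\{i:Y_i>\hat sT_i/(8\Lambda)\}.
$$
The **skewness estimator** is
$$
\hat r_{\rm S}=\frac12\left(1-\frac{\hat\gamma}{\sqrt{\hat\gamma^2+4}}\right),\qquad 
\hat\gamma=\frac{\hat A_3-3\hat A_1\hat A_2+2\hat A_1^3}{(\hat A_2-\hat A_1^2)^{3/2}}.
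$$
We set an estimator to zero when it is undefined. None of the three uses $N_K$.

Several tools come from mixture estimation. Formula (1) is a constrained relative of the moment lower bounds for the number of species (Chao 1984; Mao 2006). We use Chebyshev approximation and moment matching as Wu and Yang (2019) do for support size. The Chebyshev constant in Theorem 2 and the order $\log n/\log\log n$ also appear in Ali's (2026) sharp bounds for a different target, latent proportions in bivariate Poisson mixtures. Fitting two components from three moments is classical (Blischke 1962).

To our knowledge, the reduction of NSUM to such a problem is new. It requires controlling dependence within one network, eliminating unknown degrees and reporting rates, and suppressing nonmembers who outnumber members by about $1/r$.

## 3 A framework for barrier effects and reporting errors

Each of the $N$ people has a type $\xi_i$, drawn independently from an arbitrary distribution. The type determines membership in $H$ and $K$. It may also include location, sociability, secretiveness or any other trait. Given the types, links form independently with symmetric probabilities $p(\xi_i,\xi_l)$.

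Given the types and the network, person $i$ counts each contact $l$ toward $Y_i$, toward $T_i$, or not at all. These choices are independent, with probabilities that are arbitrary functions of $(\xi_i,\xi_l)$. This permits transmission error, forgotten contacts, false positives and unrepresentative probes. No contact is counted twice, as is natural for disjoint probe groups with $K\subset L$.

The respondents are a simple random sample of size $n\ge3$. Throughout we assume
$$
p(\xi,\xi')\le1/n.
$$
This asks for a small sampling fraction. For example, if 100,000 members each know 20 others at random, their link probability is $1/5000$.

The target is $r=P(H)$. The realized prevalence $N_H/N$ differs from it by a relative error of order at most $(nr)^{-1/2}$. Define
$$
\lambda_H(\xi)=E(Y_i\mid\xi_i=\xi),\qquad \lambda_K(\xi)=E(T_i\mid\xi_i=\xi),\qquad g=\lambda_H/\lambda_K.
$$
We call $g$ the **expected ratio**. The statistic $\hat A_j$ estimates $Eg^j$.

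The model may change with $n$. Our general conditions are that, for some $m=m_n$ and some unknown scale $s=s_n>0$:

- **(A1)** $g\le s$ and $\lambda_K\ge m$ for every type, and $m\to\infty$.
- **(A2)** $\lim_{\eta\downarrow0}\limsup_nP(g\le\eta s\mid H)=0$.
- **(A3)** $E(g^2\mid L)=o(rs^2)$.

The separation in (A3) need not be assumed directly. It follows from rarity and the mutuality of ties. Let $D(\xi)$ be the expected degree, and let $D(\xi)h(\xi)$ be the expected number of true contacts in $H$.

**Proposition 1.** *Suppose $r\to0$ and $\lambda_K\ge m\to\infty$. Suppose also that, for a fixed $\Gamma\ge1$:*

1. *$h/\Gamma\le g/s\le h$ for some $s=s_n$ and every type;*
2. *$E(D\mid H)\le\Gamma D(\xi)$ for every type $\xi$ in $L$;*
3. *the coefficient of variation of $h$ within $L$ is at most $\Gamma$;*
4. *$\lim_{\eta\downarrow0}\limsup_nP(h\le\eta\mid H)=0$.*

*Then (A1)–(A3) hold.*

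*Proof.* Conditions 1 and 4 give (A1) and (A2). Counting the ties between $H$ and $L$ from both ends gives
$$
E(1_LDh)=E\{1_HD(1-h)\}\le rE(D\mid H).
$$
By condition 2, $E(1_Lh)\le\Gamma r$. Conditions 1 and 3 then give $E(g^2\mid L)/s^2\le(1+\Gamma^2)\Gamma^2r^2/(1-r)^2=o(r)$. ∎

Condition 4 is our meaning of assortativity. Condition 1 holds if there are no false positives and two fractions each vary by a bounded factor across types: the fraction of hidden contacts reported, and the fraction of all contacts reported as probes. Their overall levels are unrestricted, and members may recognize one another more readily than outsiders do.

Neither (A2) nor (A3) can simply be dropped. Take a model satisfying all three conditions, and relabel people without changing any link or report. Moving a random half of $H$ into $L$ halves the prevalence and preserves (A1) and (A2). Moving a random part of $L$ of mass $r$ into $H$ doubles it and preserves (A1) and (A3). The data are the same in all three models.

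## 4 Analytical results on consistency and optimal error

**Theorem 1.** *Assume (A1)–(A3), and suppose $nr\min(1,ms)^j\to\infty$ for every fixed $j$. Use $j_0=2$ and $B=3$ in (1). Then, for every $\varepsilon>0$,*
$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}P\left(\left|\frac{\hat r_{\rm P}}r-1\right|>\varepsilon\right)=0.
$$
*In particular, $\hat r_{\rm P}/r\to1$ in probability if $\ell=\ell_n\to\infty$ slowly enough.*

The sample size condition holds whenever $nr\to\infty$ and $ms$ is bounded away from zero. The theorem therefore covers surveys in which most members report no hidden contact at all.

The same method recovers versions of the adjustment factors of Feehan and Salganik (2016). Let $\hat S$ be the maximum in (1) after replacing each $\hat A_j$ by the sample mean of $(T_i+j)U_j(Y_i,T_i)$, keeping $\hat s$ unchanged.

**Corollary 1.** *Assume the conditions of Theorem 1 and $\lambda_K\le\Gamma m$ for a fixed $\Gamma$. Let $\ell\to\infty$ slowly enough.*

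*(a) The degree ratio on probe ties, $E(\lambda_K\mid H)/E\lambda_K$, is estimated with vanishing relative error by $\hat S/(\hat r_{\rm P}\bar T)$.*

*(b) Suppose also that $K\subset L$, probe counts are exact, there are no false positives, and respondents disclose whether they belong to $K$. If $E(1_K\lambda_H)\ge rms/\Gamma$, then $n^{-1}\sum_{i\le n}1_K(\xi_i)Y_i/\hat S$ estimates, with vanishing relative error, the fraction of their ties to $H$ that people in $K$ report.*

We next ask how accurate any estimator can be. Fix $\Lambda>1$ and $\Gamma\ge1$. For $0<\rho\le1/4$ and $0<\mu\le m$, let $\mathcal C_n$ contain all models of Section 3, of any population size, such that $\rho\le r\le2\rho$, $\lambda_K\ge m$, and for some $s\in[\mu/m,1]$,
$$
s\le g\le\Lambda s\ \text{ on }H,\qquad g\le\Gamma rs\ \text{ on }L.
$$
Thus every member expects to report at least $\mu$ hidden contacts, and $\Lambda$ measures heterogeneity among members. Define
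$$
R_n=\inf_{\hat r}\sup_{\mathcal C_n}E\min\{1,|\hat r/r-1|\},\qquad M=n\rho,\qquad k=\frac{\log M}{\log\{e+(\log M)/\mu\}},
$$
where $\hat r$ ranges over all functions of the pairs $(Y_i,T_i)$. Up to a factor of two, $M$ is the expected number of sampled members.

**Theorem 2.** *Suppose $\rho\to0$, $M\to\infty$ and $m\ge\max(\mu,\log M)$.*

*(a) $R_n\to0$ if and only if $k\to\infty$.*

*(b) If $k\to\infty$ and $\mu=o(\log M)$, then*
$$
R_n=\left(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\right)^{(1+o(1))k}.
$$
*The polynomial estimator attains this exponent, with tuning that depends only on $n,\rho,\mu$ and $\Lambda$.*

*(c) There are constants $c,C>0$ depending only on $\Lambda$ with the following properties. If $\mu\le c\log M$, then $R_n\ge M^{-1/4}$ for large $n$. If $\mu\ge C\log M$, then $R_n\asymp M^{-1/2}$, and along every sequence of models in $\mathcal C_n$,*
$$
\sqrt{nr}\,(\hat r_{\rm C}/r-1)\ \xrightarrow{d}\ \mathcal N(0,1).
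$$

The normal limit is that of a direct survey in which everyone truthfully states their own status. With logarithmically many reports per member, NSUM reaches this accuracy without asking that question. With a fixed $\mu$, estimation remains consistent but slow: the logarithm of the best error is of order $-\log M/\log\log M$.

The lower bounds hold even for block models with exact probe counts and a single reporting probability common to all ties into $H$.

## 5 Two-group block model example

Kunke et al. (2023) study the model $p_{HH}=p_{LL}=ap_{HL}$ with one probe group $K\subset L$. If hidden contacts are reported with probability $\tau$, their first-order expectations become
$$
\text{RR: }\ \tau r\,\frac{ra+1-r}{r+(1-r)a},\qquad \text{RA: }\ \tau r\left(ra+\frac{1-r}a\right).
$$
Take $r=0.02$ and $a=20$. The assortativity coefficient is then about $0.29$, the median among their assortative Facebook cases. With $\tau=1/2$, RR targets $0.035r$ and RA targets $0.22r$.

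In this model $g$ takes two values, the larger with probability $r$. Its skewness is therefore
$$
\gamma=\frac{1-2r}{\sqrt{r(1-r)}},\qquad\text{so that}\qquad r=\frac12\left(1-\frac\gamma{\sqrt{\gamma^2+4}}\right).\tag{2}
$$
This identity holds for every $\tau>0$ and $a>1$. It also survives multiplicative degree correction, which cancels from $g$.

The next theorem includes departures from the two-group model. Put $s=E(g\mid H)$, $b=E(g\mid L)/s$ and $V=r\operatorname{Var}(g\mid H)+(1-r)\operatorname{Var}(g\mid L)$.

**Theorem 3.** *Suppose $r\le1/2$, $\lambda_K\ge m$, $ms\ge\mu$, $g\le\Lambda s$ and $b\le\min(1/2,\Gamma r)$. For a constant $C$ depending only on $\Lambda$ and $\Gamma$,*
$$
E\min\{1,|\hat r_{\rm S}/r-1|\}\le C\left(\frac{1+\mu^{-3/2}}{\sqrt{nr}}+e^{-m/2}+\frac V{rs^2}\right).
$$
*Conversely, let $\rho\le1/4$ and $\mu\le m$. Over the two-group block models that satisfy these conditions, have a constant reporting probability and have $\rho\le r\le2\rho$, every estimator has worst-case risk at least*
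$$
c\min\{1,(1+\mu^{-3/2})/\sqrt{n\rho}\},
$$
*where $c>0$ is an absolute constant.*

In those block models $V=0$, so $\hat r_{\rm S}$ has the optimal order once $m\ge\log(n\rho)$. If members share one expected ratio while nonmembers have arbitrary ratios in $[0,\Gamma rs]$, the last term is at most $\Gamma^2r$.

## 6 Discussion

Kunke et al. (2023) suggested that the average of ratios may be a better starting point for new methods than the ratio of averages. Our results support that suggestion for rare assortative groups. The mean of the individual ratios confounds prevalence with degree and visibility, but their higher moments separate these quantities.

This robustness has a price. Under the ideal binomial model, NSUM has a smaller variance than a direct survey by a factor of the mean degree. Over $\mathcal C_n$, no estimator retains that advantage.

The main restriction is that members of $H$ enter the sample at their population rate and report some fraction of their hidden contacts. The sampling assumption is also made by Kunke et al., but our estimators depend on it more heavily. They do not apply to groups outside the sampling frame, such as people who have died, or to groups that mix at random.

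We have also assumed conditionally independent ties and reports, which excludes rounded answers. High-order moments are likely to be sensitive to rounding. We have not evaluated the estimators on data or optimized their constants, and the choice of $\ell$ in a survey of moderate size needs further study.

# Appendices

Appendix A controls the statistics $\hat A_j$. Appendix B proves Theorem 1 and Corollary 1. Appendices C and D prove the upper and lower bounds of Theorem 2, and Appendix E proves Theorem 3.

By exchangeability, we take the respondents to be persons $1,\dots,n$. With $s$ as in the result being proved, write
$$
u=g/s,\qquad \nu_j=Eu^j,\qquad \hat\nu_j=\hat A_j/s^j.
$$
Constants $c$ and $C$ may change from line to line and depend only on $\Lambda$ and $\Gamma$.

## A Expectation and variance of the ratio statistics

**Lemma 1.** *Let $F_i=F(\xi_i,Y_i,T_i)$, and put*
$$
J=E\left[Y\{F(\xi,Y,T)-F(\xi,Y-1,T)\}^2+T\{F(\xi,Y,T)-F(\xi,Y,T-1)\}^2\right].
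$$
*Then $\operatorname{Var}(n^{-1}\sum_iF_i)\le C(EF_1^2+J)/n$ for an absolute constant $C$.*

*Proof.* It suffices to bound $\operatorname{Cov}(F_1,F_2)$ by the stated quantity. Let $X_{il}\in\{H,K,0\}$ record how $i$ counts $l$, with $0$ for an absent or unreported tie. Given $\xi_i$, these variables are i.i.d. over $l\ne i$.

Let $F_1'$ and $F_2'$ be computed with $X_{12}$ and $X_{21}$ set to zero, and put $Z_i=F_i-F_i'$. Given $(\xi_1,Y_1,T_1)$, the variable $X_{12}$ equals $H$ with probability $Y_1/(N-1)$ and $K$ with probability $T_1/(N-1)$. Hence
$$
EZ_i^2=J/(N-1)\le2J/n,\qquad EF_i'^2\le2EF_1^2+2J.
$$

Condition on $\xi_1$ and $\xi_2$. The pairs $(X_{1l},X_{2l})$, $l\ge3$, are independent, and the coordinates of each pair are independent given $\xi_l$. For any function $\phi$ with $\phi(0)=0$, Cauchy–Schwarz and the bound on link probabilities give
$$
E\{\phi(X_{il})\mid\xi_l\}^2\le n^{-1}E\{\phi(X_{il})^2\mid\xi_l\}.
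$$
Thus $\operatorname{Var}E(\phi\mid\xi_l)\le n^{-1}E\phi^2-(E\phi)^2\le n^{-1}\operatorname{Var}\phi$. It follows that any function of $X_{1l}$ and any function of $X_{2l}$ have correlation at most $1/n$ in absolute value.

For independent pairs, the maximal correlation between the two coordinate sequences equals the largest maximal correlation of a single pair (Witsenhausen 1975). So $F_1'$ and $F_2'$ have conditional correlation at most $1/n$ in absolute value. Their conditional means depend on $\xi_1$ and $\xi_2$ separately and are independent. Removing the conditioning gives $|\operatorname{Cov}(F_1',F_2')|\le EF_1'^2/n$.

Finally, $Z_1$ vanishes unless persons 1 and 2 are linked. Given all types, this event is independent of $F_2'$ and has probability at most $1/n$. Therefore
$$
|\operatorname{Cov}(Z_1,F_2')|\le(EZ_1^2)^{1/2}(\operatorname{Var}F_2'/n)^{1/2}.
$$
The same holds with the indices exchanged, and $|\operatorname{Cov}(Z_1,Z_2)|\le EZ_1^2$. Adding the four covariances proves the lemma. ∎

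**Lemma 2.** *If $u\le\Lambda$, $\lambda_K\ge m$ and $ms\ge\mu$, then for all $j\ge1$,*
$$
E|\hat\nu_j-\nu_j|\le Cj2^j(\Lambda+j/\mu)^{j/2}\sqrt{\nu_j/n}+2^je^{-m/2}\nu_j.
$$

*Proof.* Given the respondent's type, $(Y,T)$ are two cells of a multinomial with $N'=N-1$ trials and probabilities $p_H=\lambda_H/N'$ and $p_K=\lambda_K/N'$. Denote its mass function by $P_{N'}$, and write $(y)_a$ for a falling factorial. Cancelling factorials gives, for $a\le y$ and $y+t\le N'$,
$$
\frac{(y)_a}{(t+1)\cdots(t+b)}P_{N'}(y,t)=\frac{p_H^a}{p_K^b}\frac{N'!}{(N'-a+b)!}P_{N'-a+b}(y-a,t+b).
$$
Taking $a=b=j$ shows that, for any function $\phi$,
$$
E\{U_j\,\phi(T+j)\mid\xi\}=g^jE\{\phi(T)1_{T\ge j}\mid\xi\}.\tag{3}
$$
Since $P(T<j\mid\xi)\le2^jE(2^{-T}\mid\xi)\le2^je^{-m/2}$, the choice $\phi=1$ gives the bias term.

For general $a$ and $b$, the inequality $N'!/(N'-a+b)!\le N'^{\,a-b}$ gives
$$
E\left\{\frac{(Y)_a}{(T+1)\cdots(T+b)}\,\Big|\,\xi\right\}\le\frac{\lambda_H^a}{\lambda_K^b}.
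$$
We also have
$$
(Y)_j^2=\sum_{i=0}^j\binom ji^2i!\,(Y)_{2j-i},\qquad \frac1{\{(T+1)\cdots(T+j)\}^2}\le\frac{4^j}{(T+1)\cdots(T+2j)}.
$$
Using $\binom jii!\le j^i$, we obtain
$$
E(U_j^2\mid\xi)\le4^jg^j(g+j/\lambda_K)^j.\tag{4}
$$
Reducing $Y\ge1$ by one changes $U_j$ by $(j/Y)U_j$, and reducing $T\ge1$ by one changes it by $(j/T)U_j$. Hence $J\le2j^2EU_j^2$ in Lemma 1. Together with (4), this gives the first term. ∎

## B Consistency

For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3.** *Suppose $u\le1$ on $L$ and $\theta_0\le\hat s/s\le\theta_1$, where $0<\theta_0\le1\le\theta_1$. Put*
$$
\Delta=E(1_Lu^{j_0})+\sum_{j=j_0}^{2\ell}|\hat\nu_j-\nu_j|.
$$
*If $q$ contains only the powers $j_0,\dots,\ell$ and $\|q\|_1\le(B/\theta_1)^\ell$, then*
$$
|\hat r_{\rm P}/r-1|\le E[\{1-q(u)\}^2\mid H]+3(B/\theta_0)^{2\ell}\Delta/r.
$$

*Proof.* A feasible vector in (1) defines the polynomial $q_c(u)=\sum_jc_j(s/\hat s)^ju^j$, with $\|q_c\|_1\le(B/\theta_0)^\ell$. The objective is obtained from $2q_c-q_c^2$ by replacing each $u^j$ with $\hat\nu_j$. For $j_0\le j\le2\ell$ we have $|\hat\nu_j-E(1_Hu^j)|\le\Delta$. The objective is therefore within $3(B/\theta_0)^{2\ell}\Delta$ of
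$$
E\{1_H(2q_c-q_c^2)\}=r-rE\{(1-q_c)^2\mid H\},
$$
where the coefficients are held fixed in the expectation. This quantity is at most $r$ for every feasible vector. The given $q$ equals $q_c$ for some feasible vector, which supplies the lower bound. ∎

*Proof of Theorem 1.* By (A1) and (A3), $\nu_j\le\nu_2\le(1+o(1))r$ for $j\ge2$. Lemma 2 with $\Lambda=1$ and $\mu=ms$ gives $\hat\nu_j-\nu_j=o_P(r)$ for each fixed $j\ge2$. Thus $\Delta=o_P(r)$ for each fixed $\ell$.

By (A2), $\nu_3/r$ is bounded away from zero for large $n$. Hence, for some constant $\theta_0\in(0,1]$, the ratio $\hat s/s=\hat\nu_3/\hat\nu_2$ lies in $[\theta_0,2]$ with probability tending to one.

Take $q(u)=1-(1-u^2)^{\lfloor\ell/2\rfloor}$, for which $\|q\|_1\le2^{\ell/2}\le(3/2)^\ell$. For every $\eta\in(0,1)$, Lemma 3 gives
$$
|\hat r_{\rm P}/r-1|\le P(u\le\eta\mid H)+(1-\eta^2)^{2\lfloor\ell/2\rfloor}+o_P(1).
$$
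Let $n\to\infty$, then $\ell\to\infty$, then $\eta\downarrow0$. The final assertion follows by a diagonal choice of $\ell_n$. ∎

*Proof of Corollary 1.* Put $w=\lambda_K/m\in[1,\Gamma]$. By (3), the conditional mean of $(T+j)U_j/m$ is within $g^jj2^je^{-m/2}/m$ of $wg^j$. The derivation of (4), with $j-1$ factors in the denominator, bounds its conditional second moment by $w^2$ times the right side of (4). The bound on $J$ has the same form as before.

The proofs of Lemma 3 and Theorem 1 therefore apply with all expectations weighted by $w$. They give $\hat S/E(1_H\lambda_K)\to1$ in probability. Lemma 1 with $F=T$ gives $\bar T/E\lambda_K\to1$, which proves (a).

In (b), symmetry of the link probabilities shows that $NE(1_H\lambda_K)$ is the expected number of ties between $K$ and $H$. The expected number reported by their endpoint in $K$ is $NE(1_K\lambda_H)$. The fraction to be estimated is the ratio of these two numbers. For $F=1_KY$ we have $EF^2+J\le(2+\Gamma ms)EF$. By Lemma 1, the relative variance of its sample mean is at most $C(1+ms)/(nrms)\to0$. ∎

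## C Upper bounds in Theorem 2

Put $G=\log\{(\sqrt\Lambda+1)/(\sqrt\Lambda-1)\}$. Let $\mathsf C_d(u)$ be the Chebyshev polynomial of degree $d\ge1$ evaluated at $(\Lambda+1-2u)/(\Lambda-1)$. All its zeros lie in $[1,\Lambda]$, where $|\mathsf C_d|\le1$. It decreases on $[0,1]$, and $\mathsf C_d(0)=\cosh(dG)$.

**The scale estimate.** For large $n$, every model in $\mathcal C_n$ has $u\le1$ on $L$ and $\nu_j\le(1+\Gamma)\Lambda^jr$. Moreover,
$$
r\le E(1_Hu^2)\le E(1_Hu^3)\le\Lambda E(1_Hu^2),
$$
while $L$ contributes at most $\Gamma^2r^2$ to either moment. Let $\mathcal E$ be the event $1/2\le\hat s/s\le2\Lambda$. It occurs whenever $|\hat\nu_j-E(1_Hu^j)|\le r/4$ for $j=2,3$. Lemma 2, Markov's inequality and $m\ge\log M$ give
$$
P(\mathcal E^c)\le C(1+\mu^{-3/2})M^{-1/2}.\tag{5}
$$

**The polynomial estimator.** Assume $k\to\infty$ and $\mu=o(\log M)$, so that $k=o(\log M)$. Choose
$$
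\varepsilon=\sqrt{k/\log M},\qquad \ell=\lfloor(1-\varepsilon)k/2\rfloor,\qquad j_0=1+\left\lceil\frac\ell{\sqrt{\log(1/\rho)}}\right\rceil,\qquad B=8\Lambda.
$$
Then $2\ell\sim k$ and $j_0=o(\ell)$. With $d=\ell-j_0+1$, write
$$
\Pi(u)=\frac{\mathsf C_d(u)}{\mathsf C_d(0)}=\prod_{i=1}^d(1-u/x_i),\qquad x_i\in[1,\Lambda].
$$
Let $Q$ be the Taylor polynomial of $1/\Pi$ at zero of degree $j_0-1$. Its coefficients are nonnegative and bounded by those of $(1-u)^{-d}$, so $\|Q\|_1\le\binom\ell{j_0-1}$.

The polynomial $q=1-\Pi Q$ contains only the powers $j_0,\dots,\ell$. It satisfies $\|q\|_1\le4^\ell$ and
$$
\sup_{[1,\Lambda]}(1-q)^2\le4e^{-2dG}\Lambda^{2j_0}\binom\ell{j_0-1}^2=e^{-Gk+o(k)}.
$$
On $\mathcal E$, Lemma 3 applies with $\theta_0=1/2$ and $\theta_1=2\Lambda$. It remains to bound $\Delta$.

The nonmembers contribute
$$
E(1_Lu^{j_0})/r\le\Gamma(2\Gamma\rho)^{j_0-1}\le\exp\{-(1-o(1))\ell\sqrt{\log(1/\rho)}\}.
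$$
Since $2\ell\le\log M$, the definition of $k$ gives $(1+2\ell/\mu)^\ell\le M^{(1-\varepsilon)/2}$. By Lemma 2,
$$
\frac1r\sum_{j=j_0}^{2\ell}E|\hat\nu_j-\nu_j|\le C^\ell M^{-\varepsilon/2}=C^\ell\exp\{-\tfrac12\sqrt{k\log M}\}.
$$
Both bounds are eventually smaller than $e^{-Ak}$ for every fixed $A$, even after multiplication by $3(16\Lambda)^{2\ell}$. So is (5), because $k\to\infty$ implies $1+\mu^{-3/2}=M^{o(1)}$. Hence $R_n\le e^{-Gk+o(k)}$.

**The counting estimator.** Fix $\beta\in[s/(16\Lambda),s/4]$. A member has $g\ge4\beta$, and $\beta\le1/4$. The multinomial generating function gives
$$
P(Y\le\beta T\mid\xi)\le E(e^{\beta T-Y}\mid\xi)\le\exp\{\lambda_K(e^\beta-1)-\lambda_H(1-e^{-1})\}\le e^{-0.4\beta m}.
$$
A nonmember has $g\le16\Lambda\Gamma r\beta\le\beta/8$ for large $n$. Since $1_{Y>\beta T}\le Ye^{Y-\beta T}$,
$$
\begin{aligned}
P(Y>\beta T\mid\xi)&\le e\lambda_H\{1+p_H(e-1)-p_K(1-e^{-\beta})\}^{N-2}\\
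&\le eg\lambda_Ke^{-\beta\lambda_K/8}\le Cre^{-\beta m/16}.
\end{aligned}
$$
Let $n_H$ be the number of sampled members. On $\mathcal E$, $\hat r_{\rm C}$ lies between the sample fractions with $Y>\beta T$ at the two endpoint values of $\beta$. Therefore
$$
E\left(1_{\mathcal E}|\hat r_{\rm C}-n_H/n|\right)\le Cre^{-\mu/(256\Lambda)}.\tag{6}
$$
Because $n_H\sim\operatorname{Binom}(n,r)$, (5) and (6) imply that for $\mu\ge1$,
$$
R_n\le C\{M^{-1/2}+e^{-\mu/(256\Lambda)}\}.\tag{7}
$$
If $\mu\ge256\Lambda\log M$, the right side of (6) is $O(r/M)$. The binomial central limit theorem then gives the limit in (c).

Finally, suppose only that $k\to\infty$. Every subsequence has a further subsequence on which either $\mu=o(\log M)$ or $\mu\to\infty$. The polynomial bound or (7) gives $R_n\to0$ there. This proves sufficiency in (a).

## D Lower bounds in Theorem 2

**Constructing the networks.** Prescribe a prevalence $r\le1/2$, finitely many positive values of $u$ on $H$ with their probabilities, and a single value $b\in(0,2r]$ on $L$. Let $K\subset L$ have probability $1/2$. Probe ties are reported exactly, and ties into $H$ are reported with probability $\tau=\mu b/(2mr)\le1$. Set
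$$
(N-1)\,p(\xi,\xi')=\begin{cases}\dfrac{\mu uu'}{\tau E(1_Hu)}&\text{if both types are in }H,\\[2mm]2m&\text{otherwise.}\end{cases}
$$
Then $\lambda_K=m$ and $\lambda_H=\mu u$, so $g=(\mu/m)u$. For large $N$, all link probabilities are at most $1/n$.

Let $N\to\infty$ with $n$ fixed. The probability that two respondents are linked, or share a contact, tends to zero. By the Poisson limit theorem, the data converge in law to independent pairs with $T\sim\operatorname{Poi}(m)$ and, independently,
$$
Y\sim P_\pi=\int\operatorname{Poi}(\mu u)\,\pi(du),
$$
where $\pi$ is the law of $u$. The sample space is countable, so the convergence holds in total variation.

**Two-point bound.** Suppose two such models have prevalences in ratio $1+\delta$, with $\delta\le1$, and $n\chi^2(P_{\pi_1}\|P_{\pi_0})\le1$. For any value of $\hat r$, the two losses sum to at least $\delta/2$. The inequalities $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ and $\mathrm{KL}\le\chi^2$ (Tsybakov 2009, Chapter 2) then give
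$$
\text{worst-case risk}\ge\delta/(8e).\tag{8}
$$

First take $u=1$ on $H$ and $b=\rho$, with prevalences $\rho$ and $\rho(1+\delta)$. Even if membership were observed, $\chi^2\le2\delta^2\rho$. Choosing $\delta=\min\{1,(2M)^{-1/2}\}$ shows that, for every $\mu\le m$,
$$
R_n\ge c\min(1,M^{-1/2}).\tag{9}
$$

**Matching moments.** If $\pi_0([1,\Lambda])\ge\rho$, then $P_{\pi_0}(y)\ge\rho e^{-(\Lambda-1)\mu}\operatorname{Poi}(y;\mu)$. Also,
$$
\sum_y\frac{\operatorname{Poi}(y;\mu u)\operatorname{Poi}(y;\mu u')}{\operatorname{Poi}(y;\mu)}=e^{\mu(u-1)(u'-1)}.
$$
Expanding the exponential yields
$$
\chi^2(P_{\pi_1}\|P_{\pi_0})\le\frac{e^{(\Lambda-1)\mu}}\rho\sum_{j\ge1}\frac{\mu^j}{j!}\left\{\int(u-1)^j\,d(\pi_1-\pi_0)\right\}^2.\tag{10}
$$

For $d\ge2$, let $u_1<\dots<u_d$ be the points of $[1,\Lambda]$ at which $\mathsf C_{d-1}$ alternates between $1$ and $-1$. Lagrange interpolation gives weights $w_i$ such that $\phi(\rho)=\sum_iw_i\phi(u_i)$ for every polynomial $\phi$ of degree below $d$. They sum to one. They also alternate in sign, since $\rho<1$. Consequently
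$$
1\le W:=\sum_i|w_i|=\mathsf C_{d-1}(\rho)\le e^{Gd}.
$$

In model 0, give members mass $\rho|w_i|/W$ at $u_i$. In model 1, give them mass $\rho(|w_i|+w_i/2)/W$ there. In both, place all nonmembers at $b=\rho$. The models belong to $\mathcal C_n$ and have prevalences $\rho$ and $\rho\{1+1/(2W)\}$.

The integrals in (10) vanish for $j<d$, and are at most $\rho\Lambda^j$ in absolute value otherwise. Thus
$$
\chi^2\le\rho e^{(\Lambda-1)\mu}\sum_{j\ge d}\frac{(\Lambda^2\mu)^j}{j!}\le\rho e^{2\Lambda^2\mu}\left(\frac{e\Lambda^2\mu}d\right)^d.
$$
By (8),
$$
Me^{2\Lambda^2\mu}(e\Lambda^2\mu/d)^d\le1\quad\Longrightarrow\quad R_n\ge e^{-Gd}/(16e).\tag{11}
$$

**Choosing the degree.** Suppose $x=(\log M)/\mu\to\infty$. Fix $\varepsilon>0$ and take $d=\max\{2,\lceil(1+\varepsilon)k\rceil\}$. Since $d/\mu\ge x/\log(e+x)$,
$$
d\log\frac d{e\Lambda^2\mu}\ge(1+\varepsilon-o(1))\log M.
$$
Also $e^{2\Lambda^2\mu}=M^{o(1)}$, so (11) applies for large $n$. If $k\to\infty$, letting $\varepsilon\downarrow0$ completes (b). If $k$ is bounded along a subsequence, then $x\to\infty$ and $d$ is bounded there. Hence $R_n$ does not tend to zero, which completes (a).

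If $\mu\le c\log M$, take $d=\lceil(\log M)/(5G)\rceil$. For $c$ small enough in terms of $\Lambda$, we have $e^{2\Lambda^2\mu}\le M$ and
$$
(e\Lambda^2\mu/d)^d\le(5eG\Lambda^2c)^{(\log M)/(5G)}\le M^{-2}.
$$
Then (11) bounds $R_n$ below by a constant multiple of $M^{-1/5}$, which exceeds $M^{-1/4}$ for large $n$. Together with (7) and (9), this completes (c). ∎

## E Proof of Theorem 3

**Upper bound.** Let $\nu_j^0=r+(1-r)b^j$. Taylor expansion about the two group means gives $|\nu_j-\nu_j^0|\le3\Lambda V/s^2$ for $j\le3$. Also $\nu_j\le\Lambda^2\nu_1\le Cr$. Put $\Delta=\max_{j\le3}|\hat\nu_j-\nu_j^0|/r$. By Lemma 2, $E\Delta$ is at most the bound stated in the theorem. It therefore suffices to show that the loss is at most $C\Delta$, and we may assume that $\Delta$ is below a small constant.

The two-point law with moments $\nu_j^0$ has second and third central moments
$$
r(1-r)(1-b)^2\ge r/8\qquad\text{and}\qquad r(1-r)(1-2r)(1-b)^3\in[0,r].
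$$
Their estimates differ from them by at most $Cr\Delta$. Hence $|\hat\gamma-\gamma|\le C\Delta/\sqrt r$, with $\gamma$ as in (2).

The function $z\mapsto\sqrt{z^2+4}$ is 1-Lipschitz and is at least $r^{-1/2}$ at $\gamma$. It is therefore at least $r^{-1/2}/2$ between $\gamma$ and $\hat\gamma$. The map from skewness to prevalence in (2) has derivative $-2(z^2+4)^{-3/2}$. It follows that $|\hat r_{\rm S}-r|\le16r^{3/2}|\hat\gamma-\gamma|\le Cr\Delta$.

**Lower bound.** When $u$ is constant on $H$, the networks of Appendix D are two-group block models. For $\mu\ge1$, the pair used for (9) proves the claim.

For $\mu<1$, let $\pi_0$ have mass $2\rho$ at $1$ and the rest at $\rho/2$. Denote its mean by $\bar u$ and its variance by $\sigma^2\le2\rho$. Put $r_1=2\rho/(1+\delta)$, and let $\pi_1$ have masses $r_1$ and $1-r_1$ at
$$
\bar u+\sigma\sqrt{\frac{1-r_1}{r_1}}\qquad\text{and}\qquad\bar u-\sigma\sqrt{\frac{r_1}{1-r_1}}.
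$$
In each model the upper atom is $H$. The two laws have the same mean and variance.

Differentiating in $r_1$ shows that the upper atom of $\pi_1$ lies in $[1,1+C\delta]$ and its lower atom in $[\rho/2,\rho/2+C\delta\rho]$, with $C$ absolute. For $\delta$ below a small absolute constant, these atoms are at most $2$ and $\rho$. Both models then satisfy the conditions of the theorem.

On $[0,2]$, the function $(u-1)^j$ is bounded by one in absolute value and is $j$-Lipschitz. The integrals in (10) are therefore at most $Cj\delta\rho$ in absolute value, and they vanish for $j\le2$. Applying (10) with $\Lambda=1$ gives $\chi^2\le C\delta^2\rho\mu^3$. Taking $\delta=c\min\{1,(n\rho\mu^3)^{-1/2}\}$ in (8) completes the proof. ∎
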